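# Short hardness proofs for *k*-anonymity and *l*-diversity by edge addition in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A social network is *k*-anonymous against neighborhood attacks if the neighborhood of each vertex is isomorphic to those of at least *k* − 1 other vertices. Zhou and Pei showed that reaching this state with the fewest added edges is NP-hard, by encoding table anonymization in a labeled graph. We give a proof in three short paragraphs, starting from 3-Partition. The network is a disjoint union of unlabeled cliques, *k* is the number of vertices, and the analysis is a degree count. A second short reduction proves NP-hardness for every fixed *k* ≥ 2, on unlabeled planar networks. It also shows that *l*-diversity by edge addition is NP-hard for every fixed *l* ≥ 2, with only *l* sensitive values.

**Keywords** Privacy · Social network · *k*-Anonymity · *l*-Diversity · NP-hardness

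## 1 Introduction

Removing the names from a social network does not hide its members. An adversary who knows how a person's friends are linked to each other can search the released graph for that pattern. Zhou and Pei [14,15] called this a neighborhood attack, and proposed adding edges until every pattern that occurs does so at least $k$ times. Their main theorem [15, Theorem 1] says that doing this optimally is NP-hard. Is there a direct reason for the hardness, one that needs neither labels nor the theory of table anonymization?

### 1.1 Motivation example

Take 12 people who form four separate cliques, of sizes 4, 3, 3 and 2. We wish to add edges so that all 12 neighborhoods become isomorphic, ending with at most 18 edges in total.

All degrees must then be equal, and hence at most 3. The clique of size 4 can therefore receive no new edge, and each of its members has a triangle as neighborhood. So everybody must have a triangle as neighborhood, and the network must consist of three cliques of size 4. This is impossible, because 3, 3 and 2 cannot be arranged into two groups of sum 4. With sizes 4, 3, 3, 1 and 1, the task is feasible.

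Thus one clique can dictate the shape of the whole network, and anonymization becomes a question about packing numbers.

### 1.2 Challenges

A new edge may be placed anywhere, and it alters the neighborhoods of its endpoints and of all their common neighbors. A reduction must therefore account for solutions that look nothing like the intended ones.

The proof in [15] does this by normalization. It encodes a binary table using $2k$ vertices and two labels per attribute. It then relies on two observations, stated there without proof: edges between tuple vertices can be discarded, and edges to attribute vertices come in bundles of $k$. Also, although the theorem is announced for unlabeled networks, the construction uses labels.

### 1.3 Contributions and organization

We prove the theorem of Zhou and Pei, including its announced unlabeled form, with no normalization step. As in the example, the edge budget forces every solution to have the intended shape. The only external result used is the strong NP-hardness of 3-Partition, a textbook statement about integers.

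Section 2 gives the definitions and the complete proof, and Sect. 3 compares it with earlier work. The theorem treats $k$ as part of the input, and our proof takes $k$ large. Section 4 shows by an independent argument that every fixed $k\ge 2$ is hard as well, and Sect. 5 does the same for $l$-diversity. Section 6 concludes.

## 2 Problem definition

In this section, we recall the two anonymization problems of [15] and prove that they are NP-hard.

### 2.1 Preliminaries

A *social network* is a finite simple graph $G=(V,E,L,\mathcal L)$ with a vertex labeling $\mathcal L:V\to L$. It is *unlabeled* if all vertices have the same label. The *neighborhood* $\mathit{Neighbor}_G(u)$ is the subgraph induced by the vertices adjacent to $u$; it does not contain $u$. Isomorphisms must preserve $\mathcal L$, which is no restriction in an unlabeled network. We write $K_t$ for the clique on $t$ vertices.

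### 2.2 The 3-Partition problem

The following problem is NP-complete even when all numbers are written in unary (Garey and Johnson [7, Sect. 4.2.2 and problem SP15]).

**Instance:** positive integers $m$, $B$ and $a_1,\dots,a_{3m}$ with $B/4<a_i<B/2$ and $\sum_i a_i=mB$.

**Question:** can the list $a_1,\dots,a_{3m}$ be divided into $m$ groups, each of sum $B$?

We call such a division a *3-partition*. The bounds on the $a_i$ force each group to have three members.

### 2.3 *k*-Anonymity in social networks

A network is *$k$-anonymous* if, for every vertex $u$, at least $k-1$ other vertices have a neighborhood isomorphic to that of $u$.

**Theorem 1** (Complexity of $k$-anonymity [15]) *The following problem is NP-hard, even for unlabeled networks that are disjoint unions of cliques.*

**Instance:** *a social network $G=(V,E,L,\mathcal L)$ and positive integers $k$ and $n$.*

**Question:** *can a $k$-anonymous network $G'=(V,E',L,\mathcal L)$ be obtained by adding at most $n$ edges to $G$?*

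*Proof* Given a 3-Partition instance in unary, let $G$ be the unlabeled disjoint union of $K_B,K_{a_1},\dots,K_{a_{3m}}$, and put
$$k=|V|=(m+1)B,\qquad n=\frac{k(B-1)}{2}-|E|.$$
This takes polynomial time, and the integer $n$ is positive because $a_i<B$.

If there is a 3-partition, merge the cliques of each group into one clique. The result is $m+1$ disjoint copies of $K_B$. It has exactly $n$ new edges, and all its $k$ neighborhoods are isomorphic.

Conversely, let $G'$ be a solution. Since $k=|V|$, all its neighborhoods are isomorphic. So all degrees are equal, and they are at most $B-1$ because $|E'|\le k(B-1)/2$. A vertex of the original $K_B$ therefore keeps its neighborhood $K_{B-1}$, and so every neighborhood is $K_{B-1}$. Thus each vertex lies in a clique of size $B$, which no edge can leave because all degrees are $B-1$. Hence $G'$ consists of the original $K_B$ and $m$ further components of size $B$. Each $K_{a_i}$ lies within one of these $m$ components, which gives a 3-partition. □

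### 2.4 *l*-Diversity in social networks

Now let each vertex also carry a *sensitive label*. As in [15], the adversary does not know these labels, and they play no part in comparing neighborhoods. An *equivalence group* is a maximal set of vertices with isomorphic neighborhoods. A network is *$l$-diverse* if no sensitive label occurs on more than a fraction $1/l$ of any equivalence group.

**Theorem 2** (Complexity of $l$-diversity [15]) *The following problem is NP-hard.*

**Instance:** *a social network $G$ with sensitive labels, and positive integers $l$ and $n$.*

**Question:** *can $G$ be made $l$-diverse by adding at most $n$ edges?*

*Proof* This step is Zhou and Pei's. In an instance of Theorem 1, give the vertices distinct sensitive labels and put $l=k$. A group then meets the diversity condition exactly when it has at least $k$ vertices. □

## 3 Related work

Zhou and Pei [15] reduce from the anonymization of binary tables by suppression of entries. Meyerson and Williams [12] proved table anonymization NP-hard over large alphabets. Bonizzoni et al. [3] proved it for binary tables and $k=3$, through a long analysis of gadgets for Vertex Cover. The proof of Theorem 1 dispenses with this problem, with the labels, and with the two observations described in Sect. 1.2.

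Chester et al. [4] (see also Srivastava [13]) proved that anonymizing the label sequences of an edge-labeled graph is NP-hard, and derived the hardness of other anonymity notions from this. That route also passes through labels and an intermediate anonymization problem. More recently, de Jong et al. [5], who concentrate on $k=2$, quote the hardness of neighborhood anonymization for vertex-labeled networks. We do not know of an earlier proof for unlabeled networks or for $k=2$.

Liu and Terzi [9] introduced the weaker requirement that every degree that occurs does so at least $k$ times. Hartung et al. [8] proved its edge addition problem NP-hard on unlabeled graphs. Equal degrees do not imply isomorphic neighborhoods, so this does not directly give Theorem 1.

Our encodings of numbers are borrowed. Representing them by cliques is a familiar device, used for example by Andreev and Räcke [1], Luo et al. [10] and Froese et al. [6]. Closest to Theorem 1 is the NP-hardness of completing a graph to disjoint cliques of equal size. Madathil and Meeks [11] derive it from [6], and credit a stronger result to Steinvik. What we add is that one extra clique and a tight budget make neighborhood anonymity enforce this shape.

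Section 4 represents numbers by paths. This idea goes back to the hardness proof for Subforest Isomorphism in [7]; see Bodlaender et al. [2] for related subgraph isomorphism problems. What we add there is a component count that rules out unintended edges.

## 4 *k*-Anonymity for fixed *k*

Applications use small values of $k$. In this section, we keep $k$ fixed and move the packing problem into a single neighborhood.

### 4.1 Constructing the network

Fix $k\ge2$ and take a 3-Partition instance in unary. Since $B\ge3$, we may assume $B\ge6$ by doubling $B$ and all the $a_i$.

Let $X$ be the disjoint union of $3m$ paths with $a_1,\dots,a_{3m}$ vertices. Let $Y$ be the disjoint union of $m$ paths with $B$ vertices each. The *cone* over a graph is formed by adding a new vertex, the *hub*, adjacent to all its vertices.

Let $G_k$ be the unlabeled disjoint union of one cone over $X$ and $k-1$ cones over $Y$. This network is planar and can be built in polynomial time. Its hubs have degree $mB$, and its other vertices have degree at most 3.

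### 4.2 Counting neighborhood components

**Theorem 3** (Fixed $k$) *For every fixed $k\ge 2$, the problem of Theorem 1 is NP-hard on unlabeled planar networks. More precisely:*

(a) *If a 3-partition exists, then adding $2m$ suitable edges turns $G_k$ into $k$ disjoint cones over $Y$.*

(b) *If adding at most $2m$ edges can make $G_k$ 2-anonymous, then a 3-partition exists.*

*Proof* A disjoint union of $k$ isomorphic graphs is $k$-anonymous, and a $k$-anonymous network is 2-anonymous. So (a) and (b) give the hardness, with $n=2m$.

(a) Join the three paths of each group end to end, using two edges. This turns $X$ into a copy of $Y$.

(b) Let $G'$ be the 2-anonymous network and $u$ the hub over $X$. Choose $v\ne u$ with $\mathit{Neighbor}_{G'}(v)\cong \mathit{Neighbor}_{G'}(u)$. A vertex that is not a hub has degree at most $3+2m<mB$ in $G'$, so $v$ is the hub over a copy of $Y$. The degrees of $u$ and $v$ agree in $G_k$ and in $G'$, so both gain the same number $d$ of neighbors.

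Let $c$ be the number of connected components in either of the two isomorphic neighborhoods. The neighborhood of $v$ arises from $Y$ by adding $d$ vertices and possibly some edges. Hence
$$c\le m+d.$$

For $u$, first insert only the $d$ new edges at $u$. Its new neighbors lie in other cones and are not yet adjacent to any vertex of $X$. So its neighborhood now has at least $3m+\min(d,1)$ components. At most $2m-d$ new edges remain. Each leaves the vertex set of this neighborhood unchanged and lowers its number of components by at most one. Hence
$$c\ge m+d+\min(d,1).$$

The two bounds give $d=0$ and $c=m$. So the neighborhood of $v$ has gained no vertex, and no two of its paths have been joined. Its $m$ components therefore have $B$ vertices each. The same holds for the neighborhood of $u$, whose vertex set is that of $X$. Each path of $X$ lies within one component, which gives a 3-partition. □

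## 5 *l*-Diversity for fixed *l*

The proof of Theorem 2 uses as many sensitive values as there are vertices. The construction of Sect. 4 needs only $l$, the fewest that an $l$-diverse network can have.

**Theorem 4** (Fixed $l$) *For every fixed $l\ge2$, the problem of Theorem 2 is NP-hard on planar networks that have exactly $l$ sensitive values and are otherwise unlabeled.*

*Proof* Take $G_l$ and $n=2m$, and give every vertex of the $j$th cone the sensitive label $j$.

If a 3-partition exists, Theorem 3(a) makes the $l$ cones isomorphic. Each equivalence group then has equally many vertices in each cone, so the network is $l$-diverse.

Conversely, an $l$-diverse network has no equivalence group of size one. It is therefore 2-anonymous, and Theorem 3(b) gives a 3-partition. □

## 6 Discussion and conclusions

The NP-hardness of neighborhood anonymization follows from one fact: a graph in which every neighborhood is $K_{B-1}$ is a disjoint union of copies of $K_B$. Merging given cliques into such a graph is an exact packing problem. For fixed $k\ge2$, the same packing problem fits inside one neighborhood, where a count of components recovers it.

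Both reductions concern exact optimization by edge addition. Their networks are disconnected and have unbounded degree. They do not address approximation, or networks that are required to be connected or to have bounded degree.
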